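# PAC Learning of Non-additive Arbiter PUFs and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganji, Tajik and Seifert represent an arbiter PUF with $n$ stages and $M$ delay levels by an automaton of size $\mathrm{poly}(n,M)$. Such an automaton exists even if the delays do not add up. We ask whether an eavesdropper, who sees only uniformly random challenge-response pairs, can also do without additivity. Each stage may apply to the delay difference any map that preserves order on the direct path and reverses it on the crossed path. We prove unconditional worst-case lower bounds for statistical query algorithms. Noise-free chains require complexity $n^{\Omega(M^{1/3})}$ for $7\le M\le 2^{\sqrt{\log n}}$. With internal noise that affects only an $n^{-1/3}$ fraction of the challenges, the bound becomes $2^{n^{1/9}}$, whereas $n^{O(\sqrt n)}$ always suffices for constant accuracy. We then determine how much non-linearity is needed. For smooth noise-free stages with logarithmically bounded offsets and a logistic arbiter, an automaton for the PUF can be learned in polynomial time if all slopes are within $O(1/n)$ of $\pm1$. If they may deviate by $(\log n)^{\omega(1)}/n$, no statistical query algorithm is polynomial.

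**Keywords:** Arbiter PUF, Order-Preserving Automata, PAC Learning, Resilient Functions, Statistical Queries

## 1 Introduction

An arbiter Physically Unclonable Function (PUF) lets two signals race through a chain of switches and reports the winner. In the standard model, each switch adds a fixed amount to the delay difference. The response is then a linear threshold function of known features [9], and it can be learned from observed Challenge-Response Pairs (CRPs) [18]. To obstruct such attacks, designers have proposed stages with non-linear transfer characteristics [13, 19].

Ganji, Tajik and Seifert [8] approach the arbiter PUF differently. They discretize the delays, collapse equal values into the states of a small Deterministic Finite Automaton (DFA), and appeal to Angluin's algorithm [1]. Once the number of delay levels is bounded, this route makes no further use of additivity. However, although their learner is presented in terms of random examples, Angluin's procedure for updating a hypothesis uses membership queries, that is, chosen challenges. This suggests a question: *how additive must an arbiter PUF be for random CRPs to suffice?*

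General automata are hard to learn from uniform examples [6, 12], but a delay chain is more special. A signal that enters a stage with a larger lead should leave it with a lead at least as large, so the transitions respect an order on the states. An order-preserving automaton cannot compute even the XOR of two input bits, because the two subfunctions left after the first bit would be incomparable. The usual source of hardness is therefore missing.

Our contributions are listed below. Challenges are uniform throughout, and the lower bounds are worst-case bounds in the statistical query (SQ) model.

**A lower bound for reliable noisy chains.** Chains with $n^{1/3}$ levels, whose responses are perfectly reproducible on all but an $n^{-1/3}$ fraction of the challenges, require SQ complexity $2^{n^{1/9}}$, even for a negligible advantage over guessing (Theorem 1). Every chain can be learned to constant accuracy with complexity $n^{O(\sqrt n)}$ (Proposition 1).

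**A separation between chosen and observed challenges.** Noise-free chains with $M$ levels are learnable in time $\mathrm{poly}(n,M)$ with chosen challenges [1]. Their SQ complexity is $n^{\Omega(M^{1/3})}$ for $7\le M\le2^{\sqrt{\log n}}$ (Theorem 2).

**A threshold for the non-linearity.** Consider smooth noise-free stages whose offsets are $O(\log n)$ times the precision of a logistic arbiter. If the slopes deviate from $\pm1$ by $O(1/n)$, we learn an automaton from random CRPs in polynomial time (Theorem 4). A deviation of $(\log n)^{\omega(1)}/n$ rules out polynomial SQ algorithms (Theorem 3).

## 2 Notation and preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one.

### 2.1 Non-additive Arbiter PUFs

A *chain* consists of maps $g_{i,0},g_{i,1}:\mathbb R\to\mathbb R$ for $1\le i\le n$, where $g_{i,0}$ is non-decreasing and $g_{i,1}$ is non-increasing. A challenge $c\in\{0,1\}^n$ produces the delay differences
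$$d_0=0,\qquad d_i=g_{i,c_i}(d_{i-1}).$$
The additive model is the case $g_{i,c}(d)=(-1)^cd+a_{i,c}$. As in [8], we record the parity of the crossings, here as $x_i=(-1)^{c_1+\dots+c_i}$.

A *sharp* arbiter, which is our default, responds with $r=1$ if $d_n>0$ and with $r=-1$ otherwise. A *logistic* arbiter of precision $\gamma$ first adds logistic noise to $d_n$, so that $r$ has mean $\tanh(d_n/\gamma)$. We measure delays in units of $\gamma$, so $\gamma=1$.

In a *noisy* chain, each stage draws its pair of maps independently at every evaluation. We write $f(c)=\mathbb E[r\mid c]$, and we call $c$ *unstable* if $|f(c)|<1$. A chain has $M$ *levels* if each $d_i$ takes at most $M$ values. A noise-free chain with $M$ levels and a sharp arbiter is a DFA with $O(nM)$ states.

A chain is *$(\lambda,B,w)$-regular* if each of its maps $g$ is differentiable and satisfies
$$\big|\ln|g'|\big|\le\lambda,\qquad \ln|g'|\text{ is $B$-Lipschitz},\qquad |g(0)|\le w .$$
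Thus $\lambda=0$ is the additive model.

### 2.2 Fourier Expansion

We follow [17]. A function on $\{\pm1\}^n$ has the expansion $F(y)=\sum_S\hat F(S)\prod_{j\in S}y_j$, and $\langle F,G\rangle=\mathbb E[FG]$. We say that $F$ has *order at least $D$* if $\hat F(S)=0$ whenever $|S|<D$. Such a function is also called $(D-1)$-resilient.

For Boolean $F$, let $\mathrm{Inf}_j(F)$ be the probability that flipping bit $j$ changes $F$. Then
$$\mathrm{Var}(F)\le\sum_j\mathrm{Inf}_j(F)=\sum_S|S|\hat F(S)^2. \tag{1}$$

### 2.3 The PAC Model and Statistical Queries

The learner receives independent pairs $(c,r)$ with $c$ uniform. With probability $1-\delta$ it must output $h$ with $\mathbb E|h-f|\le\varepsilon$. The prediction error of $\mathrm{sgn}\,h$ then exceeds the optimum by at most $\varepsilon$.

An SQ algorithm [12] instead submits functions $q(c,r)\in[-1,1]$ and receives $\mathbb E\,q$ up to a given tolerance. A distribution over chains is *$T$-hard* if there is an oracle of tolerance $1/T$ with the following property. Every algorithm that makes at most $T$ queries reaches prediction accuracy above $1/2+1/T$ with probability at most $1/T$. Running time is not restricted. The next lemma is the standard argument of [3, 12].

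**Lemma 1.** *Let $T\ge2$. A distribution over chains is $T$-hard if $\mathbb E_f\langle\psi,f\rangle^2\le T^{-5}$ for every $\psi:\{0,1\}^n\to[-1,1]$.*

*Proof.* Write a query as $q_0(c)+rq_1(c)$, where $|q_1|\le1$. The oracle answers $\mathbb Eq_0$ whenever this is within tolerance. Fix the algorithm's coins and run it with these answers. The resulting functions $q_1$ and the final predictor do not depend on $f$. Each has correlation above $1/T$ in absolute value with probability at most $T^{-3}$, and $(T+1)T^{-3}\le1/T$. ∎

## 3 Representing Resilient Functions by Arbiter Chains

We first build an order-preserving program whose output is uncorrelated with each single input. Noise makes the cancellation exact, but rarely affects the output. We then amplify the order by recursion and turn the result into a chain.

### 3.1 Order-Preserving Programs

Let $M\ge3$ be odd. A *program* of width $M$ starts at $z=0$ and executes steps
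$$z\leftarrow R\big(3z+\xi(z)\,y\big). \tag{2}$$
Each step has its own ingredients:

- an odd, non-decreasing *rounding* $R:\mathbb Z\to\mathbb Z$ with $|R|\le(M-1)/2$;
- a *mask* $\xi:\mathbb Z\to\{-1,0,1\}$, which is an even or an odd function;
- a fresh independent symbol $y$. This is either an *input*, uniform on $\{\pm1\}$, or *noise*, uniform on $\{\pm1\}$ or on $\{-1,0,1\}$.

For fixed $y$, the map $\varphi_y$ in (2) is non-decreasing. It satisfies $\varphi_y(-z)=-\varphi_y(z)$ for an odd mask, and $\varphi_y(-z)=-\varphi_{-y}(z)$ for an even mask.

The final state is the output and must always be $\pm1$. The *mean* of a program is its expected output as a function of the inputs. Its *instability* is the fraction of inputs on which the output depends on the noise.

**Lemma 2.** *Take a program of width $M$, and replace each of its inputs by the output of a separate program of width $M'$. The result is computed by a program of width $MM'$ with one step per symbol.*

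*Proof.* Consider an outer step $(R,\xi)$ at state $z$. While the inner program is at state $s$, store
$$Z=M'z+t,\qquad t=\xi(z)s .$$
Since $|t|\le(M'-1)/2$, the value $Z$ determines $z$ and $t$. To simulate an inner step $(R',\xi')$, use the mask
$$\Xi(M'z+t)=\xi(z)\,\xi'\big(\xi(z)t\big)$$
and the rounding
$$3M'z+u\mapsto M'z+R'(u),\qquad |u|\le(3M'-1)/2,$$
clipped to the permitted range. This rounding is odd and non-decreasing. The mask $\Xi$ is odd if $\xi$ is odd, and has the parity of $\xi'$ if $\xi$ is even. Because $R'$ is odd, the new value of $t$ is $\xi(z)R'(3s+\xi'(s)y)$, as required.

Before the inner program starts, we must apply $z\mapsto M'z$. After it ends, we must apply $M'z+t\mapsto R(3z+\mathrm{sgn}\,t)$, with $\mathrm{sgn}\,0=0$. Both maps are odd and non-decreasing, so each can be merged into the preceding rounding. At the initial state $0$ nothing needs to be done. ∎

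### 3.2 A Program of Order Two

Table 1 lists eight steps. Transitions from negative states follow from the parity of the mask. Each row has the form (2), with $\xi(z)$ the direction in which increasing $y$ moves the target. Indeed, in each row, no target of a state exceeds any target of a larger state.

| Step | Symbol | Mask | Transitions |
|---|---|---|---|
| Start | noise in $\{-1,0,1\}$ | even | $0\to2y$ |
| Mix | input | even | $0\to y,\quad 2\to2-y,\quad 3\to3$ |
| Reflect | input | odd | $1\to1+y,\quad 3\to2$ |
| Join₁ | input | odd | $1\to(3+y)/2,\quad 3\to3$ |
| Join₂ | input | odd | $1\to1,\quad 2\to2+y,\quad 3\to3$ |
| Absorb | input | odd | $1\to1+y,\quad 3\to3$ |
| End₁ | noise in $\{-1,0,1\}$ | odd | $1\to\max(y,0),\quad 3\to1$ |
| End₂ | noise in $\{\pm1\}$ | even | $0\to y,\quad 1\to1$ |

Table 1: The steps of the basic program.

For an integer $b\ge0$, let $G_b$ be the width-7 program
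$$\text{Start},\ (\text{Mix},\text{Reflect})^b,\ \text{Mix},\text{Join}_1,\text{Join}_2,\ (\text{Absorb},\text{Mix})^b,\ \text{End}_1,\text{End}_2 .$$
The three central inputs have *distance* $0$. The inputs of the $j$-th pair on either side, counted from the centre, have distance $j$. There are at most four inputs at each distance.

**Lemma 3.** *(a) The mean of $G_b$ has order at least $2$.*

*(b) For $0\le j\le b+1$, let $\mathcal D_j$ be the event that the inputs at distance less than $j$ determine the output, whatever the other symbols are. Then $\Pr[\neg\mathcal D_j]\le4(3/4)^j$.*

*Proof.* (a) Fix an input step. Let $\pi$ be the law of the state before it, and let $v(z)$ be the expected output from state $z$ after it. All symbols are symmetric, so $\pi$ is symmetric, $v$ is odd, and the output has expectation zero.

If the mask is odd, then $\sum_z\pi(z)v(\varphi_y(z))=0$ for both values of $y$, so the coefficient of $y$ vanishes. For a Mix step, the coefficient is
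$$\pi(0)\,v(1)-\pi(2)\big(v(3)-v(1)\big). \tag{3}$$

Consider a Mix step after the centre. It follows Absorb, so $\pi(0)=2\pi(2)$. Clearly $v(3)=1$. Moreover $v(1)=1/3$. This holds before End₁, and it propagates backwards through each pair (Absorb, Mix) because $\frac14(\frac13+1)=\frac13$. Hence (3) vanishes.

Before each of the other Mix steps, $\pi$ is uniform on $\{-2,0,2\}$, since Start creates this law and (Mix, Reflect) preserves it. It therefore suffices to check $v(3)=2v(1)$. If Reflect follows, this is immediate from its transitions, because state $0$ has expected output $0$. At the centre, $v(3)=1$ and $v(1)=\frac14+\frac34\cdot\frac13=\frac12$.

(b) The case $j=0$ is trivial, so let $j\ge1$. A pair (Mix, Reflect) multiplies the expected state by $3/4$. Run the last $j-1$ such pairs from $2$ and from $-2$ with the same inputs. The final gap has expectation $4(3/4)^{j-1}$, and it is either $0$ or at least $2$. So the runs merge except with probability $2(3/4)^{j-1}$. In that case, by monotonicity, the state at the centre is determined.

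Each pair (Absorb, Mix) then takes a state $\pm1$ into $\{\pm3\}$ with probability $1/4$, which fixes the output. The total failure probability is at most $3(3/4)^{j-1}=4(3/4)^j$. ∎

### 3.3 Amplification of the Order

Substituting $G_b$ into itself doubles the order, but it also amplifies instability. Inner copies must therefore be longer than outer ones. We control the total length by spending less on copies far from the centre, which rarely matter.

Let $P(1,b)=G_b$. For $k\ge2$, obtain $P(k,b)$ from $G_b$ by replacing each input at distance $j$ with a separate copy of $P(k-1,\,b+29-j)$.

**Lemma 4.** *The program $P(k,b)$ has width $7^k$, a mean of order at least $2^k$, instability at most $6(4/5)^b$, and at most $3(330+11b/k)^k$ steps.*

*Proof.* The width follows from Lemma 2.

Given the inputs, the inner outputs are independent. The mean is thus obtained by substituting the inner means into the multilinear expansion of the mean of $G_b$. Every monomial of that expansion has at least two factors, and the inner means use disjoint variables. So the order at least doubles at each level.

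Let $U(k,b)$ be the instability. Lemma 3(b) gives $U(1,b)\le3(3/4)^b$. For $k\ge2$, draw all symbols at random. The inner outputs are then independent uniform signs, and we evaluate the events $\mathcal D_j$ on them.

Suppose that the output depends on the noise. If no inner copy has an unstable input, then $\mathcal D_{b+1}$ fails. Otherwise, let $j$ be the least distance of such a copy. Then $\mathcal D_j$ fails. The event $\mathcal D_j$ is independent of the copies at distance $j$, so by induction
$$U(k,b)\le3\left(\tfrac34\right)^b+\sum_{j=0}^b4\cdot6\left(\tfrac45\right)^{b+29-j}\cdot4\left(\tfrac34\right)^j\le\left(\tfrac45\right)^b\Big(3+6\cdot256\left(\tfrac45\right)^{29}\Big).$$
This is at most $6(4/5)^b$, because $(5/4)^{29}>512$.

Finally, each input is reached through $k$ nested distances with $j_1+\dots+j_k\le b+29k$. Hence there are at most
$$4^k\binom{b+30k}{k}\le(330+11b/k)^k$$
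inputs. Every copy of a basic program has three noise steps and at least three children in the recursion tree. So the noise steps number at most $3/2$ times the inputs. ∎

### 3.4 Building a Chain out of a Program

**Lemma 5.** *Consider a program with width $M\le n$, with $L\le n/2$ steps, with instability $U$, and with a mean of order at least $D$. Put $m=\lfloor n/(2L)\rfloor$.*

*(a) There is a distribution over noisy chains with $M$ levels, each with a fraction $U$ of unstable challenges, such that $\mathbb E_f\langle\psi,f\rangle^2\le m^{-D}$ whenever $|\psi|\le1$.*

*(b) Let $n$ be large, $\lambda\le1$ and $\lambda m\ge3\ln n$. Then (a) holds, without the bound on levels, for $(\lambda,n^{10},1)$-regular chains with $|d_n|\ge n-1$.*

*(c) In either case, setting all noise symbols to $1$ gives noise-free chains with*
$$\mathbb E_f\langle\psi,f\rangle^2\le2m^{-D}+2(2U+e^{-n})^2 .$$
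*In case (b), this also holds with a logistic arbiter.*

*Proof.* (a) Give each step its own segment of $2m$ consecutive stages, in order. For step $j$, independently choose a uniform position $p_j$ among the first $m$ stages of its segment, and a uniform sign $\sigma_j$. At stage $p_j$ put
$$g_c(d)=(-1)^cR\big(3d+\xi(d)e\big).$$
Here $e=\sigma_j(-1)^c$ for an input step, and $e$ is the noise symbol for a noise step. All other stages are $g_c(d)=(-1)^cd$.

The value $z_i=x_id_i$ changes only at the stages $p_j$. There it follows (2), with $y_j=e$ for an odd mask and $y_j=x_{p_j-1}e$ for an even mask. The noise keeps its law, by symmetry. Each input $y_j$ is $\sigma_j$ times a parity of challenge bits whose largest index is $p_j$. So the inputs are independent and uniform, the unstable fraction is $U$, and $f=x_nF(y)$, where $F$ is the mean of the program.

For a set $S$ of inputs, write $\prod_{j\in S}y_j=\chi_{S,p}\prod_{j\in S}\sigma_j$, where $\chi_{S,p}$ is a parity of challenge bits. For fixed $S$, this parity determines $(p_j)_{j\in S}$: read off its largest index, remove the corresponding factor, and repeat. The $m^{|S|}$ possible parities are therefore orthonormal. Averaging first over the signs and then over the positions gives
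$$\mathbb E\langle\psi,f\rangle^2=\sum_S\hat F(S)^2\,\mathbb E_p\langle x_n\psi,\chi_{S,p}\rangle^2\le\sum_S\hat F(S)^2m^{-|S|}\le m^{-D}.$$

(b) We replace each step by a small displacement followed by a slow rounding. First replace the last rounding $R$ by $n\,\mathrm{sgn}\,R$. Put $\eta=\lambda/10\ge1/n$. At segment boundaries, we keep $z_i$ within $\eta/4$ of the program's state.

Fix a smooth even bump $\beta:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, equal to $1$ on $[-\frac14,\frac14]$, and with $|\beta'|\le5$. Let $\tilde\xi(d)=\sum_z\xi(z)\beta(d-z)$. At stage $p_j$ use
$$g_c(d)=(-1)^c\big(d+\eta\,\tilde\xi(d)e\big).$$
This map satisfies the regularity conditions. It takes $z_i$ to within $\eta/4$ of $z+\eta\,\xi(z)y_j$, where $z$ is the program's state.

Assign the value $R(3z+t)$ to each point $z+\eta t$, where $z\in\mathbb Z$ and $t\in\{-1,0,1\}$. Extend this to $\mathbb R$ by using the nearest such point. Convolve with a fixed smooth even probability density, scaled to the support $[-\eta/4,\eta/4]$, and add the linear function $\eta d/(4n)$. The result $H$ is odd and increasing. For every state $z$ of the program, it maps the $\eta/4$-neighbourhood of $z+\eta t$ into that of $R(3z+t)$. For large $n$,
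$$n^{-3}\le H'\le n^3,\qquad |H''|\le n^4 .$$

We now use the classical factorization of a bi-Lipschitz map of the line. Put $H_s(d)=\int_0^dH'(u)^s\,du$, so that $H_0$ is the identity and $H_1=H$. The maps $K_l=H_{l/m}\circ H_{(l-1)/m}^{-1}$, for $1\le l\le m$, are odd and compose to $H$. They satisfy
$$\ln K_l'\big(H_{(l-1)/m}(d)\big)=\tfrac1m\ln H'(d).$$
So $|\ln K_l'|\le\lambda$, and $\ln K_l'$ has Lipschitz constant at most $n^4\cdot n^3\cdot n^3$. Use the maps $(-1)^cK_l$ as the last $m$ stages of the segment. The responses are then the same as in (a).

(c) Fixing the noise changes $f$ only on unstable challenges. In case (b), the logistic arbiter changes $f$ by at most $1-\tanh(n-1)\le e^{-n}$. Hence $\langle\psi,f\rangle$ changes by at most $2U+e^{-n}$. ∎

## 4 PAC Learning of Non-additive Arbiter PUFs

### 4.1 Lower Bounds

In this subsection $n$ is sufficiently large.

**Theorem 1.** *There is a $2^{n^{1/9}}$-hard distribution over noisy chains with at most $n^{1/3}$ levels, each of which has at most an $n^{-1/3}$ fraction of unstable challenges.*

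*Proof.* Apply Lemma 5(a) to $P(k,10k)$ with $k=\lfloor(\log n)/9\rfloor$. The width is $7^k\le n^{1/3}$. The instability is at most $6\cdot9^{-k}\le n^{-1/3}$. The length is at most $3\cdot440^k=o(n)$, so $m\ge2^{10}$. Since $2^k\ge n^{1/9}/2$, we have $m^{-2^k}\le2^{-5n^{1/9}}$, and Lemma 1 applies. ∎

**Theorem 2.** *For $7\le M\le2^{\sqrt{\log n}}$, there is an $n^{M^{1/3}/24}$-hard distribution over noise-free chains with $M$ levels.*

*Proof.* Let $1\le k\le\frac12\sqrt{\log n}$ and $b=2^{k+2}\lceil\log n\rceil$. By Lemma 4, the program $P(k,b)$ satisfies
$$U\le6n^{-2^k},\qquad L\le(2^{k+8}\log n)^k\le n^{1/3}. \tag{4}$$
Thus $m\ge\sqrt n$, and the bound in Lemma 5(c) is at most $3n^{-2^{k-1}}$. By Lemma 1, the distribution is $n^{2^k/12}$-hard. Now take $k=\lfloor\log_7M\rfloor$, for which $2^k\ge M^{1/3}/2$. ∎

**Theorem 3.** *(a) Let $k$ be an integer with $1\le k\le\frac12\sqrt{\log n}$, and let $\lambda\ge(2^{k+8}\log n)^{k+1}/n$. With either arbiter, there is an $n^{2^k/12}$-hard distribution over noise-free $(\lambda,n^{10},1)$-regular chains.*

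*(b) Fix $0<\alpha\le1$. With a sharp arbiter, there is a $2^{n^{\alpha/9}}$-hard distribution over noisy $(n^{\alpha-1},n^{10},1)$-regular chains, each with at most an $n^{-\alpha/3}$ fraction of unstable challenges.*

*Proof.* (a) It suffices to treat the smallest permitted $\lambda$, which is at most $1$. Use the program in (4). Since $m\ge n/(3L)$, we have $\lambda m\ge3\ln n$. Lemma 5(b) and (c) apply, and we conclude as in Theorem 2.

(b) Use $P(k,10k)$ with $k=\lfloor\alpha(\log n)/9\rfloor$. Then $L\le3n^{0.98\alpha}$, so $n^{\alpha-1}m\ge3\ln n$. Apply Lemma 5(b) and conclude as in Theorem 1, with $n^\alpha$ in place of $n$ in the estimates. ∎

In part (a), we can let $k\to\infty$ as soon as $\lambda=(\log n)^{\omega(1)}/n$, so the SQ complexity is then superpolynomial. For $\lambda=n^{\alpha-1}$ with fixed $\alpha>0$, it is at least $2^{2^{\Omega(\sqrt{\log n})}}$, which exceeds every quasi-polynomial.

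### 4.2 An Upper Bound for All Chains

The following adapts the argument for monotone Boolean functions [4].

**Proposition 1.** *Every chain, noisy or not, can be learned to accuracy $\varepsilon$ by an SQ algorithm whose time and inverse tolerance are $n^{O(\sqrt n/\varepsilon^2)}$.*

*Proof.* Fix all noise, and view $F=x_nr$ as a Boolean function of $x_1,\dots,x_n$. Flipping $x_j$ affects only stages $j$ and $j+1$. For fixed $x_{j+1},\dots,x_n$, the function $F$ is non-decreasing in $x_{j+1}d_{j+1}$. Hence the discrete derivative $\partial_jF$ does not change sign once the other coordinates up to $j+1$ are fixed. This is trivially true for $j=n$ as well. Therefore
$$\mathrm{Inf}_j(F)=\mathbb E\big|\mathbb E[\partial_jF\mid x_{\le j+1}]\big|\le\Big(\sum_{S\ni j,\ \max S\le j+1}\hat F(S)^2\Big)^{1/2}.$$
Each $S$ occurs for at most two values of $j$, so $\sum_j\mathrm{Inf}_j(F)\le\sqrt{2n}$. By (1), the Fourier weight above degree $D$ is at most $\sqrt{2n}/D$. By convexity, this bound survives averaging over the noise. It now suffices to estimate all coefficients of $x_nf$ up to degree $O(\sqrt n/\varepsilon^2)$, as in [14]. ∎

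### 4.3 A Polynomial-Time Algorithm for Nearly Additive Chains

Consider a noise-free $(\lambda,B,w)$-regular chain with a logistic arbiter, where $\lambda\le1$ and $B\ge1$. Put
$$\kappa=e^{n\lambda},\qquad W=4\kappa w(1+2n\lambda\kappa),\qquad \Lambda=\kappa(nB+2),\qquad Q=\kappa(ne^{2W}+1).$$

**Theorem 4.** *Given $\lambda,B,w$ and uniformly random CRPs of such a chain, the algorithm in Table 2 outputs an automaton $h$ with $\mathbb E|h-f|\le\varepsilon$, with probability at least $1-\delta$. It runs in time $\mathrm{poly}(n,\Lambda,Q,1/\varepsilon,\log(1/\delta))$. For $\lambda=O(1/n)$, $w=O(\log n)$ and $B=n^{O(1)}$, this is $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

The learner cannot see $d_i$, so it uses a measurable substitute. Let $\Phi$ be the composition of stages $i+1,\dots,n$ under a random suffix of the challenge. Put $s_i=(-1)^{c_{i+1}+\dots+c_n}$ and
$$V_i(d)=\mathbb E\tanh\big(s_i\Phi(d)\big).$$
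Then $V_i$ is strictly increasing, and $\mathbb E[rs_i\mid c_1,\dots,c_i]=V_i(d_i)$.

**Lemma 6.** *We have $V_i'\le\kappa$, and $\ln V_i'$ is $\Lambda$-Lipschitz. At every attainable value $d$ of $d_i$,*
$$V_i'(d)\ge\big(1-|V_i(d)|\big)/Q .$$

*Proof.* The derivative $V_i'$ is the average of $\mathrm{sech}^2(\Phi)\,|\Phi'|$, where $1/\kappa\le|\Phi'|\le\kappa$. The logarithm of each term is $(2\kappa+n\kappa B)$-Lipschitz, and averaging preserves this property.

All attainable delay differences are at most $n\kappa w$ in absolute value. On them, a stage differs from $(-1)^cd$ by at most $w+2\lambda n\kappa w=W/(4\kappa)$. View $Z=s_i\Phi(d)$ as a function of the independent signs $(-1)^{c_{i+1}+\dots+c_j}$, for $j>i$. Flipping one sign alters at most two consecutive stages, and the later stages amplify the resulting difference by at most $\kappa$. So $Z$ changes by at most $W$.

Let $p=\Pr[Z<0]$. By (1),
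$$2\min(p,1-p)\le4p(1-p)\le n\Pr[|Z|\le W]\le ne^{2W}\,\mathbb E\,\mathrm{sech}^2Z .$$
Consequently
$$1-|V_i(d)|\le2\min(p,1-p)+\mathbb E\big[1-|\tanh Z|\big]\le(ne^{2W}+1)\,\mathbb E\,\mathrm{sech}^2Z\le QV_i'(d).\qquad∎$$

The next lemma shows that averaging over a narrow class of prefixes causes only a second-order error. This prevents errors from growing by a constant factor at each stage.

**Lemma 7.** *Let $g$ be strictly monotone, with $\ln|g'|$ being $\Lambda$-Lipschitz. Let $X$ have mean $\mu$ and satisfy $|X-\mu|\le a\le1/(2\Lambda)$. Then $\mathbb Eg(X)=g(\mu^*)$ for some $\mu^*$ with $|\mu^*-\mu|\le2\Lambda a^2\le a$.*

*Proof.* On $[\mu-a,\mu+a]$ we have $|g'(t)-g'(\mu)|\le2\Lambda|t-\mu|\,|g'(\mu)|$ and $|g'(t)|\ge|g'(\mu)|/2$. The first inequality gives $|\mathbb Eg(X)-g(\mu)|\le\Lambda a^2|g'(\mu)|$. The intermediate value theorem provides $\mu^*$ in this interval, and the second inequality bounds its distance from $\mu$. ∎

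The algorithm uses the parameters
$$\theta=\frac\varepsilon3,\qquad a^*=\frac{\theta}{40n\Lambda},\qquad \zeta=\frac{a^*}{6n\kappa},\qquad \tau=\frac{\theta\zeta}{8Q},\qquad p_0=\frac{\theta\tau}{12n},$$
and a sample size $N=O\big((p_0\tau)^{-2}\log(n/(\tau\delta))\big)$.

| | Algorithm |
|---|---|
| 1 | Create one *live* state in layer $0$. |
| 2 | For $i=1,\dots,n$, draw $N$ fresh CRPs. Do lines 3–6 for each live state $q$ of layer $i-1$ and each bit $c$. |
| 3 | Select the CRPs that reach $q$ and have $c_i=c$. If there are fewer than $p_0N$, send $(q,c)$ to a sink with output $0$ and skip lines 4–6. |
| 4 | Average $rs_i$ over the selected CRPs, and round the result to $t\in\tau\mathbb Z$. |
| 5 | If $-1+\theta\le t\le1-\theta$, send $(q,c)$ to the live state $t$ of layer $i$. |
| 6 | Otherwise $(q,c)$ is *settled*. The output will be $s_i\,\mathrm{sgn}\,t$, which two extra states per layer keep track of. |
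| 7 | Give each live state $t$ of layer $n$ the output $t$. |

Table 2: Learning an automaton from random CRPs.

*Proof of Theorem 4.* Each layer has at most $6/\tau$ transitions out of live states. By Hoeffding's inequality, the following holds with probability at least $1-\delta$. Every transition sent to the sink has probability at most $2p_0$, and every computed $t$ is within $2\tau$ of $\mathbb E[V_i(d_i)\mid q,c]$. We assume this from now on.

Define $a_0=0$ and $a_i=e^{\lambda+1/n}a_{i-1}+2\zeta$, so that $a_i\le6n\kappa\zeta=a^*$. We claim that, in each live state of layer $i$, all values of $d_i$ lie within $a_i$ of their conditional mean. This is clear for $i=0$.

Consider a transition $(q,c)$ into the live state $t$, and write $a=a_{i-1}$. The bit $c_i$ is independent of the past. By Lemma 7 applied to $g_{i,c}$, the values of $d_i$ on this transition lie within
$$a'=e^\lambda(a+2\Lambda a^2)\le3a$$
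of their mean $\mu$. By Lemma 7 applied to $V_i$, there is a $\mu^*$ with
$$|\mu^*-\mu|\le2\Lambda a'^2\le a',\qquad |V_i(\mu^*)-t|\le2\tau .$$
Thus every value $d$ of $d_i$ on this transition satisfies
$$|V_i(d)-t|\le2\tau+2\kappa a'\le\theta/2. \tag{5}$$

Since $|t|\le1-\theta$, Lemma 6 gives $V_i'(d)\ge\theta/(2Q)$. Hence $V_i'\ge\theta/(4Q)=2\tau/\zeta$ within distance $1/(2\Lambda)$ of $d$. This range contains $[\mu^*-\zeta,\mu^*+\zeta]$. So $V_i^{-1}(t)$ exists, and
$$|\mu-V_i^{-1}(t)|\le2\Lambda a'^2+\zeta .$$
This holds for every transition into $t$, and therefore also for the conditional mean of the whole state. All values in the state are thus within
$$a'+4\Lambda a'^2+2\zeta\le e^\lambda a\Big(1+\frac1{20n}\Big)\Big(1+\frac3{10n}\Big)+2\zeta\le a_i$$
of that mean. This proves the claim.

It remains to bound the error. The sink is reached with probability at most $n\cdot(6/\tau)\cdot2p_0=\theta$, and there $|h-f|\le1$. In a live final state, (5) gives $|h-f|\le\theta/2$, because $V_n=\tanh$. Conditioned on a settled transition, $h$ is $\pm1$-valued and
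$$\mathbb E|h-f|=1-\mathbb E[hf]\le\theta+2\tau\le2\theta .$$
The total error is at most $3\theta=\varepsilon$. ∎

## 5 Practical Considerations

Order-preserving automata are known in complexity theory as monotone branching programs [2, 7, 16]. Meka and Zuckerman [16] compress them by grouping states with similar acceptance probabilities, and Gopalan, Klivans and Meka [10] use related structure to learn with membership queries. Splitting and merging by estimated conditional means goes back to Mansour and McAllester [15] and Kalai [11]. Table 2 follows these ideas. The contribution of Theorem 4 is to bound the accumulated error when the stages are non-additive and the learner cannot replay a prefix.

The closest precedent for the lower bounds is the work of Dachman-Soled, Feldman, Tan, Wan and Wimmer [5]. They derive agnostic SQ bounds by hiding approximately resilient functions among irrelevant variables, and they amplify resilience by composition. We use both ideas. Their hard examples are monotone Boolean functions, a class defined by an order on inputs rather than on states. The new ingredients here are the program $G_b$ and the uneven recursion of Lemma 4, which keep both the computation and the noise inside an order-preserving chain. We know of no earlier superpolynomial SQ lower bound for learning such read-once programs under the uniform distribution without adversarial noise. Provably learning-resistant PUFs such as [20] obtain their hardness from added cryptographic logic.

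For additive chains, none of this affects the known attacks through linear threshold functions. Theorem 2 shows that an SQ attack cannot obtain a $\mathrm{poly}(n,M)$ guarantee from the size and the order of the automaton alone. The value of $M$ computed in [8] grows like $\sqrt n$, which is more than Theorems 1 and 2 need.

The offset assumption in Theorem 4 matches the figures quoted in [8], where the standard deviation of a stage delay and the arbiter precision are of the same order. With Gaussian variation, all offsets are then $O(\sqrt{\log n})$ with high probability. The theorem does rely on the logistic arbiter and on the absence of internal noise.

The hard chains are engineered, and the bounds are asymptotic. They give no security estimate for a typical manufactured device or for $n=128$. They also do not cover attacks outside the SQ model, such as those that repeat a challenge to measure its reliability.

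## 6 Conclusion

A small automaton makes an arbiter PUF learnable from chosen challenges. It does not make the PUF efficiently learnable by statistical queries, even when all transitions respect the order of the delays. For smooth noise-free stages with logarithmic offsets and a logistic arbiter, the change occurs at a slope deviation of $n^{-1+o(1)}$.

Two gaps remain at constant accuracy. For reliable noisy chains, the SQ complexity lies between $2^{n^{1/9}}$ and $n^{O(\sqrt n)}$. For noise-free chains our lower bound is only $2^{2^{\Omega(\sqrt{\log n})}}$, and we do not know whether it can be raised to $2^{n^{\Omega(1)}}$.
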